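# Convergence of Subdifferentials of Convexly Composite Functions under Nonlinear Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let convex functions $f_n$ on a Banach space slice converge to $f$, and let $C^1$ mappings $F_n$ converge to $F$ together with their derivatives. Combari, Poliquin and Thibault obtained the graph convergence of the subdifferentials of $f_n\circ F_n$ from a uniform Robinson condition. We replace that condition by a uniform error bound for the epigraphs, with a concave modulus $\varphi$. Graph convergence near the domain of $f\circ F$ holds if $\varphi$ is linear. It also holds if the derivatives share a concave modulus of continuity $\omega$ such that
$$\int_0^1\frac{\varphi(t\omega(t))}{t\omega(t)}\,d\omega(t)<\infty .$$
For every pair of moduli with divergent integral we give a counterexample. In particular, for uniformly $\nu$-Hölder derivatives, an error bound of order $\mu$ guarantees graph convergence exactly when $\mu(1+\nu)>1$. No qualification is imposed on the limit function, and Lagrange multipliers need not exist.

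## Introduction

For proper lower semicontinuous convex functions, convergence of the functions is equivalent, up to additive constants, to convergence of the graphs of their subdifferentials. This is due to Attouch [1] for Mosco convergence in reflexive spaces, and to Attouch and Beer [2] for slice convergence in all Banach spaces. Poliquin [17] extended the theorem to primal-lower-nice functions in finite dimensions, and Levy, Poliquin and Thibault [13] obtained part of it in Hilbert spaces. Further nonconvex results are found in [16] and [20], and for normal cones in [19]. Geoffroy and Lassonde [10] (see also [12]) showed that a nonconvex version of slice convergence allows one to approximate Fréchet subgradients of the limit.

For convexly composite functions $g_n=f_n\circ F_n$ and $g=f\circ F$ on general Banach spaces, the basic result is Theorem 2.3 of Combari, Poliquin and Thibault [8]. Its hypotheses are that $f_n$ slice converges to $f$, that $F_n\to F$ pointwise, that $\nabla F_n(u)\to\nabla F(x)$ in operator norm as $n\to\infty$ and $u\to x$, and that the Robinson condition holds for $g$ and uniformly along the sequence. It concludes that $g_n$ epi-converges to $g$ and that the graphs of $\partial g_n$ converge to the graph of $\partial g$ over the domain of $g$. Epi-convergence of such functions is studied further in [9], and smoothing in finite dimensions in [6].

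The proof in [8] rests on the chain rule and on a bound for the multipliers. For a single function, the chain rule is known to survive when the Robinson condition is relaxed to a linear error bound, that is, to metric subregularity [11], [14]. Under weaker error bounds the chain rule can fail. We show that convergence of the subdifferentials nevertheless persists, and we determine how weak the error bound may be.

The error bound we use has the local form
$$d\big((u,\alpha),\operatorname{epi}g_n\big)\le\varphi\Big(d\big((F_n(u),\alpha),\operatorname{epi}f_n\big)\Big),$$
with a concave modulus $\varphi$ independent of $n$. It is introduced in Section 1, where we check that the hypotheses of [8] give it with a linear $\varphi$.

Section 2 contains the main result. We assume that $f_n$ slice converges to $f$, that $F_n\to F$ pointwise, that the derivatives are asymptotically equicontinuous, and that their adjoints converge pointwise. We require the error bound near each point of $\operatorname{dom}g$, either with $\varphi$ linear, or with $\varphi$ and a common modulus of continuity $\omega$ of the derivatives satisfying
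$$\int_0^1\frac{\varphi(t\omega(t))}{t\omega(t)}\,d\omega(t)<\infty .$$
Then $g_n$ epi-converges to $g$, and the graphs of the subdifferentials converge, together with the function values, over an open set containing $\operatorname{dom}g$. The linear case already contains the theorem of [8]. As far as we know, the nonlinear case is new even in finite dimensions. As in [8], we treat only the passage from functions to subdifferentials.

The proof uses no multipliers. We show that the epigraphs are uniformly approximately convex, a property studied in [3], [15] and [18], by correcting a chord at successively smaller scales. Related measures of nonconvexity of sets appear in [4]. A Lyusternik-Graves type iteration then transmits the error bound to the limit. The last step is an application of Ekeland's principle in the manner of [8], [10] and [12].

In Section 3 we construct a counterexample for every pair $(\varphi,\omega)$ whose integral diverges. Section 4 applies the main result to stationary points of constrained problems, including problems without Lagrange multipliers.

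## 1 Preliminaries

Let $X$ and $Y$ be real Banach spaces and let $\Omega\subset X$ be open. Open and closed balls are written $B(x,\rho)$ and $B[x,\rho]$, and $B_X$ is the closed unit ball. Products with $\mathbb R$ carry the maximum norm, so the dual norm of $(x^*,\beta)$ is $\|x^*\|+|\beta|$. We put $P(u,\alpha)=u$, and say that $z\in X\times\mathbb R$ *lies over* $U$ if $Pz\in U$.

The Clarke tangent cone $T(C;z)$ consists of the vectors $h$ such that $d(w+th,C)/t\to0$ as $w\to z$ in $C$ and $t\downarrow0$. For a lower semicontinuous function $G$ that is finite at $u$, the Clarke subdifferential $\partial G(u)$ is the set of $u^*$ such that $(u^*,-1)$ is nonpositive on $T(\operatorname{epi}G;(u,G(u)))$. It is empty outside $\operatorname{dom}G$. It contains the Fréchet subdifferential $\partial_FG(u)$, the set of $u^*$ with $G(v)\ge G(u)+\langle u^*,v-u\rangle-o(\|v-u\|)$.

We use Ekeland's principle together with Clarke's sum rule [7] in the following form. Let $G$ be lower semicontinuous and bounded below on a closed set $A$, let $a\in A\cap\operatorname{dom}G$, and let $c>0$. Then some $u\in A$ satisfies $G(u)+c\|u-a\|\le G(a)$ and minimizes $G+c\|\cdot-u\|$ over $A$. If $u$ is interior to $A$, then $\partial G(u)$ has an element of norm at most $c$.

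Let $\operatorname{gap}(S,E)=\inf\{\|p-q\|:p\in S,\ q\in E\}$. Proper lower semicontinuous convex functions $f_n$ on $Y$ *slice converge* to such a function $f$ if
$$\operatorname{gap}(S,\operatorname{epi}f_n)\to\operatorname{gap}(S,\operatorname{epi}f)$$
for every nonempty closed bounded convex set $S\subset Y\times\mathbb R$; see [5]. Epi-convergence always refers to the norm topology.

We say that $\operatorname{gph}\partial g_n$ *Painlevé-Kuratowski converges* to $\operatorname{gph}\partial g$ *over* $W$ if two conditions hold. Every $(x,x^*)\in\operatorname{gph}\partial g$ with $x\in W$ is a limit of points of $\operatorname{gph}\partial g_n$, and every subsequential limit $(x,x^*)$ of such points with $x\in W$ belongs to $\operatorname{gph}\partial g$.

**Standing assumptions.** The functions $f_n$ slice converge to $f$. The mappings $F_n,F\colon\Omega\to Y$ are of class $C^1$, and for all $x\in\Omega$ and $y^*\in Y^*$,
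$$F_n(x)\to F(x),\qquad \|\nabla F_n(x)^*y^*-\nabla F(x)^*y^*\|\to0,\qquad \lim_{\substack{n\to\infty\\u\to x}}\|\nabla F_n(u)-\nabla F_n(x)\|=0. \tag{1.1}$$
The convergence assumed in [8] implies (1.1). We put $g_n=f_n\circ F_n$ and $g=f\circ F$, and define the *residuals*
$$r_n(u,\alpha)=d\big((F_n(u),\alpha),\operatorname{epi}f_n\big),\qquad r(u,\alpha)=d\big((F(u),\alpha),\operatorname{epi}f\big).$$
Their zero sets in $\Omega\times\mathbb R$ are $\operatorname{epi}g_n$ and $\operatorname{epi}g$.

By the Banach-Steinhaus theorem, $\sup_n\|\nabla F_n(x)\|<\infty$. Hence (1.1) gives $F_n(x_n)\to F(x)$ whenever $x_n\to x\in\Omega$. Slice convergence applied to singletons then yields
$$r_n(z_n)\to r(z)\quad\text{whenever } z_n\to z\in\Omega\times\mathbb R. \tag{1.2}$$
In particular, if $x_n\to x\in\Omega$ and $g_n(x_n)\le\alpha$ infinitely often, then $r(x,\alpha)=0$. Thus
$$\liminf_n g_n(x_n)\ge g(x). \tag{1.3}$$
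In the same way, $\liminf_n f_n(y_n)\ge f(y)$ when $y_n\to y$. The convergence of the adjoints also gives
$$\|\nabla F(u)-\nabla F(v)\|\le\liminf_n\|\nabla F_n(u)-\nabla F_n(v)\|. \tag{1.4}$$

A *modulus* is a continuous, concave, strictly increasing function $\varphi$ on $[0,\infty)$ with $\varphi(0)=0$. For such a function, $\varphi(s)/s$ is nonincreasing. Given moduli $\varphi$ and $\omega$, put
$$Q(t)=\frac{\varphi(t\omega(t))}{t\omega(t)},\qquad I(\rho)=\int_0^\rho Q(t)\,d\omega(t).$$
The function $Q$ is nonincreasing, and therefore
$$\varphi(\rho\,\omega(\rho))\le\rho\,I(\rho). \tag{1.5}$$
If $I(1)<\infty$, then $I(\rho)\to0$ as $\rho\downarrow0$. By concavity, the finiteness of $I(1)$ is unaffected when $\varphi$ or $\omega$ is multiplied by a positive constant.

We say that $(g_n)$ has a *uniform error bound with modulus* $\varphi$ at $x\in\Omega$ if there are $\delta>0$ and $N$ such that $B(x,\delta)\subset\Omega$ and
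$$d(z,\operatorname{epi}g_n)\le\varphi(r_n(z))\quad\text{whenever } n\ge N,\ \ \|Pz-x\|<\delta,\ \ r_n(z)<\delta. \tag{1.6}$$
We call $(g_n)$ *weakly qualified* at $x$ if (1.6) holds together with one of the following conditions:

(a) $\varphi(s)=\kappa s$ for some $\kappa>0$;

(b) there is a modulus $\omega$ with $I(1)<\infty$ such that $\|\nabla F_n(u)-\nabla F_n(v)\|\le\omega(\|u-v\|)$ for all $u,v\in B(x,\delta)$ and $n\ge N$.

A single convexly composite function is weakly qualified if the corresponding constant sequence is. The next proposition shows that the uniform qualification condition of [8] falls under (a).

**Proposition 1.1** *Let $x\in\operatorname{dom}g$, and assume that $\nabla F_n(u)\to\nabla F(x)$ in operator norm as $n\to\infty$ and $u\to x$. Assume also that there are $s,c>0$ such that, for all large $n$,*
$$sB_Y\subset\{f_n\le c+g(x)\}-F(x)-\nabla F(x)(cB_X). \tag{1.7}$$
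*Then $(g_n)$ has a uniform error bound with a linear modulus at $x$.*

**Proof** Choose $\delta\in(0,1)$ with $B[x,2\delta]\subset\Omega$, and choose $N$, so that for $n\ge N$ and $u\in B[x,2\delta]$ we have (1.7),
$$\|F_n(u)-F(x)\|+c\|\nabla F_n(u)-\nabla F(x)\|\le s/2,$$
and $f_n\ge g(x)-1$ on $B(F_n(u),\delta)$. Put $\kappa=2+4(c+2)/s$.

Let $n\ge N$, $\|Pz-x\|<\delta$ and $r_n(z)<\delta/\kappa$. Ekeland's principle for $r_n$ on $B[x,2\delta]\times\mathbb R$, with constant $1/\kappa$, gives $z'=(u,\alpha)$ with $r_n(z')\le r_n(z)$ and $\|z'-z\|\le\kappa r_n(z)<\delta$. It suffices to prove that $r_n(z')=0$.

Suppose not. The point $z'$ is interior. By the chain rule [7, Theorem 2.3.10], the convex function $d(\cdot,\operatorname{epi}f_n)$ has a subgradient $(y^*,-\beta)$ at $(F_n(u),\alpha)$ such that
$$\|\nabla F_n(u)^*y^*\|+|\beta|\le1/\kappa .$$
Since $(F_n(u),\alpha)\notin\operatorname{epi}f_n$, we have $\|y^*\|+|\beta|=1$ and
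$$\langle y^*,y'-F_n(u)\rangle\le\beta(\alpha'-\alpha)\quad\text{for all }(y',\alpha')\in\operatorname{epi}f_n .$$
Thus $\beta\ge0$. Moreover $\alpha>g(x)-2$, because $r_n(z')<\delta$.

For $y\in B_Y$ write $sy=y'-F(x)-\nabla F(x)h$ with $f_n(y')\le c+g(x)$ and $\|h\|\le c$. Then
$$s\langle y^*,y\rangle\le\beta(c+2)+c\|\nabla F_n(u)^*y^*\|+\tfrac s2\|y^*\| .$$
It follows that $\|y^*\|\le2(c+2)/(s\kappa)$. Hence $\|y^*\|+\beta\le1/2$, a contradiction. ∎

Slice convergence will enter the proof of the main theorem through (1.2) and the following lemma.

**Lemma 1.2** *Let $(g_n)$ be weakly qualified at $x$ with modulus $\varphi$. For every $\varepsilon>0$ there is $\delta_\varepsilon>0$ with the following property. If $\|u-x\|<\delta_\varepsilon$, $0<\rho<\delta_\varepsilon$, and $K$ is a bounded convex subset of $B[u,\rho]\times\mathbb R$ that meets $\operatorname{epi}g_n$ for infinitely many $n$, then $\varphi(r(z))<\varepsilon\rho$ for some $z\in K$.*

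**Proof** Choose $\delta_\varepsilon$ so that $B(x,2\delta_\varepsilon)\subset\Omega$ and so that, for all such $u$ and $\rho$, there is $\sigma>0$ with $\varphi(3\rho\sigma)\le\varepsilon\rho$ and
$$\|\nabla F_n(v)-\nabla F_n(u)\|\le\sigma\quad\text{for } v\in B[u,\rho]\text{ and large } n.$$
In case (a), take $\sigma=\varepsilon/(3\kappa)$ and use (1.1). In case (b), take $\sigma=\omega(\rho)$ and note that $\varphi(3\rho\sigma)\le3\rho I(\rho)$ by (1.5). By (1.4), the same bound holds for $\nabla F$.

Define $L_n(v,\alpha)=(F_n(u)+\nabla F_n(u)(v-u),\alpha)$, and define $L$ likewise from $F$. The mean value inequality gives
$$\liminf_n\operatorname{gap}(L_nK,\operatorname{epi}f_n)\le\rho\sigma,\qquad \inf_Kr\le m+\rho\sigma,$$
where $m=\operatorname{gap}(LK,\operatorname{epi}f)$. It is enough to show that $m\le\rho\sigma$, for then $\inf_K r<3\rho\sigma$.

We may assume $m>0$. By the Hahn-Banach theorem there is a linear functional $\zeta$ of norm one with $\inf\zeta(LK)\ge\sup\zeta(\operatorname{epi}f)+m$. The sets $L_nK$ lie in a common ball $B[0,M]$, and $\zeta\circ L_n\to\zeta\circ L$ uniformly on $K$ by (1.1). For $0<m'<m$, the closed bounded convex set
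$$S=\{p\in B[0,M]:\zeta(p)\ge\sup\zeta(\operatorname{epi}f)+m'\}$$
therefore contains $L_nK$ for large $n$. Consequently
$$\rho\sigma\ge\lim_n\operatorname{gap}(S,\operatorname{epi}f_n)=\operatorname{gap}(S,\operatorname{epi}f)\ge m'.$$
Letting $m'\uparrow m$ finishes the proof. ∎

## 2 Main Result

We prepare the main theorem with four propositions. The first two concern the functions $g_n$, and the last two concern their limit. The standing assumptions remain in force.

We say that a function with epigraph $C$ has *property* $A(\varepsilon)$ on a ball $U$ if
$$d\big(w+t(w'-w),C\big)\le\varepsilon t\,\|P(w'-w)\|$$
for all $t\in[0,1]$ and all $w,w'\in C$ lying over $U$.

**Proposition 2.1** *If $(g_n)$ is weakly qualified at $x$, then for every $\varepsilon>0$ there is an open ball centered at $x$ on which $g_n$ has property $A(\varepsilon)$ for all large $n$.*

**Proof** We may assume $\varepsilon\le1$. Write $C=\operatorname{epi}g_n$. Let $w,w'\in C$ lie over $B(x,\delta)$, and put $u=Pw$, $v=Pw'$ and $\ell=\|v-u\|$. We have
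$$F_n(u+t(v-u))-(1-t)F_n(u)-tF_n(v)=t\int_0^1\big[\nabla F_n(u+st(v-u))-\nabla F_n(u+s(v-u))\big](v-u)\,ds .$$
Since $\operatorname{epi}f_n$ is convex, it follows that
$$r_n\big(w+t(w'-w)\big)\le t\sigma\ell, \tag{2.1}$$
where $\sigma$ is any bound for the oscillation of $\nabla F_n$ on the segment $[u,v]$.

In case (a), use (1.1) to choose a ball about $x$, of radius less than $\min\{\delta,1/2\}$, on which this oscillation is at most $\min\{\varepsilon/\kappa,\delta\}$ for large $n$. Then (2.1) and (1.6) give the result.

In case (b), choose $\delta'>0$ with
$$5\delta'\le\delta,\qquad 4\delta'\omega(4\delta')<\delta,\qquad 16I(4\delta')\le\varepsilon .$$
Let $n\ge N$ and let $w,w'\in C$ lie over $B(x,\delta')$. If $\ell=0$, the segment $[w,w']$ lies in $C$. So assume $\ell>0$, and define
$$\rho_0=2\ell,\qquad \omega(\rho_k)=2^{-k}\omega(\rho_0),\qquad t_k=\rho_k/\rho_0,\qquad e_k=\omega(\rho_k)Q(\rho_{k+1}).$$
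Then $t_k\downarrow0$. Since $\omega(\rho_k)=4\big(\omega(\rho_{k+1})-\omega(\rho_{k+2})\big)$ and $Q$ is nonincreasing, $\sum_ke_k\le4I(\rho_0)$. Hence
$$2\rho_0\sum_ke_k\le\varepsilon\ell. \tag{2.2}$$

We construct vectors $h_k$, starting from $h_0=w'-w$, such that
$$w+t_kh_k\in C,\qquad \|h_k-h_0\|\le2\rho_0\sum_{j<k}e_j .$$
Suppose $h_k$ has been found. By (2.2), $\|Ph_k\|\le2\ell=\rho_0$. Thus the segment $[u,u+t_kPh_k]$ has length at most $\rho_k$ and lies in $B(x,\delta)$. For $t\in[t_{k+1},t_k]$, apply (2.1) to $w$ and $w+t_kh_k$ with parameter $t/t_k$. This gives
$$r_n(w+th_k)\le s:=t\rho_0\,\omega(\rho_k)<\delta .$$
As $s\ge\rho_{k+1}\omega(\rho_{k+1})$, concavity gives $\varphi(s)\le sQ(\rho_{k+1})$. By (1.6),
$$d(w+th_k,C)\le t\rho_0e_k\qquad(t_{k+1}\le t\le t_k). \tag{2.3}$$
Taking $t=t_{k+1}$, we find $h_{k+1}$ with $w+t_{k+1}h_{k+1}\in C$ and $\|h_{k+1}-h_k\|\le2\rho_0e_k$. This completes the induction.

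Every $t\in(0,1]$ belongs to some interval $[t_{k+1},t_k]$. By (2.3) and (2.2),
$$d(w+th_0,C)\le t\|h_k-h_0\|+t\rho_0e_k\le\varepsilon t\ell .$$
∎

The next proposition passes from chords to Clarke subgradients. For related arguments in the theory of subsmooth sets, see [15] and [18].

**Proposition 2.2** *If $(g_n)$ is weakly qualified at $x$, then for every $\varepsilon>0$ there is an open ball $U\subset\Omega$ centered at $x$ such that, for all large $n$,*
$$g_n(v)\ge g_n(u)+\langle u^*,v-u\rangle-\varepsilon(1+\|u^*\|)\|v-u\| \tag{2.4}$$
*whenever $u,v\in U$ and $u^*\in\partial g_n(u)$.*

**Proof** Take $U\subset B(x,\delta)$ from Proposition 2.1. Fix a large $n\ge N$, a point $u\in U$ and $u^*\in\partial g_n(u)$. Put $C=\operatorname{epi}g_n$ and $z=(u,g_n(u))$. The single function $g_n$ is weakly qualified at $u$. By Proposition 2.1, for every $\eta>0$ it has property $A(\eta)$ on some ball about $u$.

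Define
$$p(h)=\limsup_{\substack{w\to z,\ w\in C\\ t\downarrow0}}\frac{d(w+th,C)}t,\qquad q(h)=\limsup_{t\downarrow0}\frac{d(z+th,C)}t .$$
Then $q\le p$, the function $p$ is 1-Lipschitz, and $T(C;z)=\{p=0\}$. We claim that for all $h$ and $\eta>0$ there is $h'$ with
$$\|h'-h\|\le q(h)+\eta,\qquad p(h')\le\eta. \tag{2.5}$$

Let $M=\|h\|+q(h)+\eta$, and let $V$ be an open ball about $u$ on which $A(\eta/M)$ holds. For small $s>0$ we have $B[u,sM]\subset V$, and there is $h'$ with $z+sh'\in C$ and $\|h'-h\|\le q(h)+\eta$. For $w\in C$ near $z$ and $0<t<s$, apply $A(\eta/M)$ to $w$ and $z+sh'$ with parameter $t/s$. We obtain
$$\frac{d(w+th',C)}t\le\frac{\|z-w\|}s+\frac\eta M\,\frac{\|z+sh'-w\|}s .$$
As $w\to z$, the right side tends to $\eta\|h'\|/M\le\eta$. This proves (2.5).

Apply (2.5) repeatedly, starting from $h$, with tolerances $\eta,\eta/2,\eta/4,\dots$. The resulting sequence is Cauchy. Its limit belongs to $T(C;z)$ and lies within $q(h)+4\eta$ of $h$. Hence $d(h,T(C;z))\le q(h)$, and so
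$$\langle(u^*,-1),h\rangle\le(1+\|u^*\|)\,q(h).$$
For $v\in U\cap\operatorname{dom}g_n$ take $h=(v,g_n(v))-z$. Property $A(\varepsilon)$ on $U$ gives $q(h)\le\varepsilon\|v-u\|$, and (2.4) follows. ∎

We now show that the limit function needs no qualification of its own.

**Proposition 2.3** *If $(g_n)$ is weakly qualified at $x$ with modulus $\varphi$, then $g$ is weakly qualified at $x$ with modulus $4\varphi$. In particular $\partial g(x)=\partial_Fg(x)$.*

**Proof** Let $\delta_1=\min\{\delta,\delta_{1/4}\}$, where $\delta_{1/4}$ is given by Lemma 1.2. Consider a point $z_0$ with
$$\|Pz_0-x\|<\delta_1/2,\qquad r(z_0)<\delta,\qquad 4\varphi(r(z_0))<\delta_1/2 .$$
We construct points $z_k$ such that, with $\rho_k=2\varphi(r(z_k))$,
$$\|z_{k+1}-z_k\|\le\rho_k,\qquad \rho_{k+1}\le\rho_k/2 .$$
These inequalities keep $z_k$ over $B(x,\delta_1)$, with $r(z_k)<\delta$ and $\rho_k<\delta_1$.

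If $\rho_k=0$, put $z_{k+1}=z_k$. Otherwise (1.2) and (1.6) give $d(z_k,\operatorname{epi}g_n)<\rho_k$ for large $n$. Lemma 1.2, applied to $K=B[z_k,\rho_k]$, then provides $z_{k+1}\in K$ with $\varphi(r(z_{k+1}))<\rho_k/4$, as required.

The points $z_k$ converge to a zero of $r$ within $2\rho_0$ of $z_0$. Thus
$$d(z_0,\operatorname{epi}g)\le4\varphi(r(z_0)).$$
In case (b), $\nabla F$ has modulus $\omega$ near $x$ by (1.4). So $g$ is weakly qualified at $x$ in both cases. Proposition 2.2, applied to the constant sequence $g$, gives $\partial g(x)\subset\partial_Fg(x)$. ∎

**Proposition 2.4** *Let $(g_n)$ be weakly qualified at $x\in\operatorname{dom}g$. Then there are $x_n\to x$ with $g_n(x_n)\to g(x)$. Moreover, for every $x^*\in\partial g(x)$ there are $(u_n,u_n^*)\in\operatorname{gph}\partial g_n$, defined for large $n$, such that*
$$\big(u_n,u_n^*,g_n(u_n)\big)\to\big(x,x^*,g(x)\big)\quad\text{in norm.}$$

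**Proof** By (1.2), $r_n(x,g(x))\to0$. By (1.6), the distance from $(x,g(x))$ to $\operatorname{epi}g_n$ tends to zero. Together with (1.3), this gives the sequence $(x_n)$.

Let $x^*\in\partial g(x)$ and $\eta\in(0,1)$, and put $G_n(v)=g_n(v)-\langle x^*,v-x\rangle$. We claim that for every sufficiently small $\rho>0$,
$$G_n>g(x)-\eta\rho\quad\text{on } B[x,\rho]\text{ for all large } n. \tag{2.6}$$
Put $\varepsilon=\eta/(8+8\|x^*\|)$. If (2.6) fails, the bounded convex set
$$K=\big\{\big(v,\ g(x)+\langle x^*,v-x\rangle-\eta\rho\big):v\in B[x,\rho]\big\}$$
meets $\operatorname{epi}g_n$ for infinitely many $n$. For small $\rho$, Lemma 1.2 gives $z\in K$ with $\varphi(r(z))<\varepsilon\rho$, and Proposition 2.3 gives $d(z,\operatorname{epi}g)<4\varepsilon\rho$. Hence there is $v'\in B[x,2\rho]$ with
$$g(v')-g(x)-\langle x^*,v'-x\rangle<-\eta\rho+4\varepsilon\rho(1+\|x^*\|)=-\eta\rho/2 .$$
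This is impossible for small $\rho$, because $x^*\in\partial_Fg(x)$ by Proposition 2.3. The claim follows.

Fix $\rho\le\eta$ satisfying (2.6). For large $n$ we have $\|x_n-x\|<\rho/2$ and $G_n(x_n)\le g(x)+\eta\rho$. Apply Ekeland's principle to $G_n$ on $B[x,\rho]$, starting from $x_n$, with constant $4\eta$. The resulting point $u_n$ satisfies $\|u_n-x_n\|\le\rho/2$, so it is interior to the ball. Thus there is $u_n^*\in\partial g_n(u_n)$ with
$$\|u_n-x\|\le\eta,\qquad \|u_n^*-x^*\|\le4\eta,\qquad |g_n(u_n)-g(x)|\le\eta(1+\|x^*\|).$$
Since $\eta$ is arbitrary, the distance from $(x,x^*,g(x))$ to the set of triples $(u,u^*,g_n(u))$ with $u^*\in\partial g_n(u)$ tends to zero. ∎

**Theorem 2.5** *Let $f_n$ slice converge to $f$, and let $F_n,F$ be $C^1$ mappings satisfying (1.1) on $\Omega$. Assume that $g_n=f_n\circ F_n$ is weakly qualified at every point of the domain of $g=f\circ F$. Then the following hold.*

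(i) *$g_n$ epi-converges to $g$ over $\Omega$, and $\partial g=\partial_Fg$.*

(ii) *For every $(x,x^*)\in\operatorname{gph}\partial g$ there are $(x_n,x_n^*)\in\operatorname{gph}\partial g_n$, defined for large $n$, with $(x_n,x_n^*,g_n(x_n))\to(x,x^*,g(x))$ in norm.*

(iii) *There is an open set $W$, with $\operatorname{dom}g\subset W\subset\Omega$, that has the following property. If $n_k\uparrow\infty$, $x_k\to x\in W$, and $x_k^*\in\partial g_{n_k}(x_k)$ is bounded, then $g_{n_k}(x_k)\to g(x)<\infty$ and every weak-star cluster point of $(x_k^*)$ belongs to $\partial g(x)$.*

*In particular, $\operatorname{gph}\partial g_n$ Painlevé-Kuratowski converges to $\operatorname{gph}\partial g$ over $W$, both for the norm × norm topology and, sequentially, for the norm × weak-star topology.*

**Proof** Assertions (i) and (ii) follow from (1.3) and Propositions 2.3 and 2.4.

For $a\in\operatorname{dom}g$, let $U_a$ be the ball given by Proposition 2.2 at $a$ with $\varepsilon=1$. Let $W$ be the union of these balls. Consider sequences as in (iii), with $\|x_k^*\|\le M$ and $x\in U_a$. Choose $a_n\to a$ with $g_n(a_n)\to g(a)$. Inequality (2.4), with $u=x_k$ and $v=a_{n_k}$, shows that $\limsup_kg_{n_k}(x_k)<\infty$. By (1.3), $x\in\operatorname{dom}g$.

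The sequence is therefore weakly qualified at $x$. Given $\varepsilon>0$, let $U$ be the ball given by Proposition 2.2 at $x$. For $v\in U\cap\operatorname{dom}g$ choose $v_n\to v$ with $g_n(v_n)\to g(v)$. For large $k$,
$$g_{n_k}(v_{n_k})\ge g_{n_k}(x_k)+\langle x_k^*,v_{n_k}-x_k\rangle-\varepsilon(1+M)\|v_{n_k}-x_k\| .$$
Taking $v=x$ and using (1.3), we get $g_{n_k}(x_k)\to g(x)$. If $x^*$ is a weak-star cluster point of $(x_k^*)$, the same inequality then yields
$$g(v)\ge g(x)+\langle x^*,v-x\rangle-\varepsilon(1+M)\|v-x\|\qquad(v\in U).$$
Hence $x^*\in\partial_Fg(x)\subset\partial g(x)$, which proves (iii).

The final assertion follows because weak-star convergent sequences are bounded. ∎

**Remarks** (1) By Proposition 1.1, case (a) contains [8, Theorem 2.3]. Even in this case, the Robinson condition is replaced by an error bound, the qualification of the limit is dropped, and the derivatives need not converge in operator norm. For instance, the coordinate projections $F_n$ of $\ell^2$ satisfy (1.1) with $F$ the identity.

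(2) If $\omega(t)=Lt^\nu$ and $\varphi(s)=\kappa s^\mu$ with $\mu,\nu\in(0,1]$, then $Q\,d\omega$ is a constant multiple of $t^{\mu(1+\nu)-2}dt$. So $I(1)<\infty$ exactly when $\mu(1+\nu)>1$. For Lipschitz derivatives and general $\varphi$, the condition reads
$$\int_0^1\frac{\varphi(t^2)}{t^2}\,dt<\infty .$$
It admits a modulus equal to $\sqrt s\,|\log s|^{-\beta}$ near zero exactly when $\beta>1$.

(3) Given the other two parts of (1.1), the convergence of the adjoints cannot be omitted. Take $f_n=f=y^*$, for which a linear error bound always holds. Then (ii) forces $\nabla F_n(x)^*y^*\to\nabla F(x)^*y^*$ in norm.

(4) One cannot take $W=\Omega$ in general. On $\mathbb R$, let $F_n(u)=F(u)=1-u^2$ and $f_n(y)=n\max\{y,0\}$, and let $f$ be the indicator of $(-\infty,0]$. Condition (1.7) holds at every point of $\operatorname{dom}g$. However, $0\in\partial g_n(0)$ for all $n$, while $0\notin\operatorname{dom}g$.

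## 3 Necessity of the Integral Condition

The critical Hölder exponent is excluded by an example on the real line. Let $f_n=f$ be the indicator of $\{0\}$, and let $F_n(u)=n^{-1-\nu}\sin nu$ and $F=0$. The derivatives tend to zero uniformly and have modulus $2t^\nu$. Moreover
$$d\big(u,F_n^{-1}(0)\big)\le\tfrac\pi2|F_n(u)|^{1/(1+\nu)}.$$
Yet $\partial g_n(0)=\mathbb R$ and $\partial g(0)=\{0\}$.

For general moduli the obstruction may be spread over many scales. The next theorem shows that the integral detects it exactly. It is a statement about the pair of moduli, and does not assert that every sequence with convergent subdifferentials is weakly qualified.

**Theorem 3.1** *Let $\varphi$ and $\omega$ be moduli with $I(1)=\infty$. Let $X=\Omega=\mathbb R^2$ with the maximum norm, let $Y=c_0$, and let $f_n=f$ be the indicator of the nonpositive cone of $c_0$. There are $C^1$ mappings $F_n$ and an affine mapping $F$ such that:*

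(i) *$F_n\to F$ pointwise and $\nabla F_n\to\nabla F$ uniformly in operator norm;*

(ii) *every $\nabla F_n$ has modulus of continuity $\omega$;*

(iii) *$(g_n)$ has a uniform error bound with modulus $\varphi$ at every point;*

(iv) *there are $x_n\to0\in\operatorname{dom}g$ and $x^*\notin\partial g(0)$ with $x^*\in\partial g_n(x_n)$ for all $n$.*

**Proof** The integral also diverges for $(\varphi/4,\omega/4)$. It therefore suffices to obtain (ii) and (iii) with $4\omega$ and $4\varphi$. Note that $\varphi(s)/s\to\infty$ as $s\downarrow0$, since otherwise $Q$ would be bounded.

*Choice of scales.* Define $\rho_k$ by $\omega(\rho_k)=2^{-k}\omega(1)$, and put $b_k=\varphi(\rho_k\omega(\rho_k))$. Concavity gives $\rho_{k+1}\le\rho_k/2$. The integral of $Q\,d\omega$ over $[\rho_{k+1},\rho_k]$ is at most $b_{k+1}/\rho_{k+1}$. Hence $\sum_kb_k/\rho_k=\infty$.

Group the indices $k$ according to the integer $m$ with $2^{-m-1}<b_k\le2^{-m}$. Each group is finite, and its contribution to the series is at most four times its last term. Keep only the last index of each nonempty group. Then keep only the even values of $m$, or only the odd ones, so that the series still diverges. We obtain scales $\tau_j$, $j\ge1$, such that with $s_j=\tau_j\omega(\tau_j)$ and $d_j=\varphi(s_j)$,
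$$\tau_{j+1}\le\frac{\tau_j}2,\qquad \omega(\tau_{j+1})\le\frac{\omega(\tau_j)}2,\qquad d_{j+1}\le\frac{d_j}2,\qquad \sum_j\frac{d_j}{\tau_j}=\infty .$$
The numbers $\lambda_j=s_j/d_j$ are nonincreasing and tend to zero.

*The mappings.* Let $\theta_j$ be the $C^1$ convex function on $\mathbb R$ that vanishes on $[\tau_j,\infty)$ and whose second derivative is $2d_j/\tau_j^2$ on $(\tau_j/2,\tau_j)$ and zero elsewhere. Its slope on $(-\infty,\tau_j/2]$ is $-d_j/\tau_j$, and $0\le\theta_j\le d_j$ on $[0,\infty)$.

Choose $m_n\ge n$ and $c_n\in(0,1]$ with $c_n\sum_{j=n}^{m_n}d_j/\tau_j=1$. Put
$$\gamma_{n,k}=c_n\sum_{n\le j\le\min\{k,m_n\}}\theta_j,\qquad \gamma_n=\gamma_{n,m_n}.$$
These functions are 1-Lipschitz, and $\gamma_{n,k}=0$ for $k<n$. On $[0,\infty)$ we have
$$0\le\gamma_n\le2d_n,\qquad 0\le\gamma_n-\gamma_{n,k}\le2d_{k+1}. \tag{3.1}$$
Define mappings into $c_0$ by
$$F_n(a,b)=\Big(-a,\ \big(\lambda_k(b-\gamma_{n,k}(a)-2d_{k+1})\big)_{k\ge1}\Big),\qquad F(a,b)=\Big(-a,\ \big(\lambda_k(b-2d_{k+1})\big)_{k\ge1}\Big).$$
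By (3.1), $g_n$ and $g$ are the indicators of
$$S_n=\{(a,b):a\ge0,\ b\le\gamma_n(a)\},\qquad S=\{(a,b):a\ge0,\ b\le0\}.$$

*Verification.* We have $\|\nabla F_n-\nabla F\|\le\lambda_n$ everywhere and $\|F_n(0)-F(0)\|\le2\lambda_nd_n$. This gives (i).

Since $\lambda_k\le\lambda_j$ for $j\le k$, we have almost everywhere
$$0\le\lambda_k\gamma_{n,k}''\le\sum_j\frac{2\omega(\tau_j)}{\tau_j}\mathbf 1_{(\tau_j/2,\tau_j)} .$$
Integrate over an interval of length $t$. The terms with $\tau_j\le t$ contribute at most $\sum_{\tau_j\le t}\omega(\tau_j)\le2\omega(t)$. The other terms have disjoint supports and heights at most $2\omega(t)/t$, so they also contribute at most $2\omega(t)$. Hence $\nabla F_n$ has modulus $4\omega$.

For (iii), let $s$ be the distance from $F_n(a,b)$ to the nonpositive cone. Suppose that $0<s<s_1$ and that $s$ is small enough that $s\le\varphi(s)$. Put $a^+=\max\{a,0\}$. Then $|a^+-a|\le s$, and for every $k$,
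$$b-\gamma_n(a^+)\le b-\gamma_{n,k}(a)+s\le s/\lambda_k+2d_{k+1}+s .$$
Choose $k$ with $s_{k+1}\le s<s_k$. Then $d_{k+1}\le\varphi(s)$, and $s/\lambda_k=s\varphi(s_k)/s_k\le\varphi(s)$. Therefore $d((a,b),S_n)\le4\varphi(s)$. At height $\alpha$, the residual is $\max\{s,-\alpha\}$ and the distance to $\operatorname{epi}g_n$ is $\max\{d((a,b),S_n),-\alpha\}$. So (1.6) holds with modulus $4\varphi$.

Finally, let $x_n=(0,\gamma_n(0))$, which tends to $0$. Near $x_n$, the set $S_n$ coincides with the convex set $\{a\ge0,\ a+b\le\gamma_n(0)\}$. Thus $x^*=(1,1)$ belongs to $\partial g_n(x_n)$. It does not belong to $\partial g(0)=(-\infty,0]\times[0,\infty)$. ∎

## 4 Applications to the Convergence of Stationary Points

Let $K_n$ and $K$ be nonempty closed convex subsets of $Y$ whose indicator functions slice converge. Let $F_n,F$ satisfy (1.1), and put $S_n=F_n^{-1}(K_n)$ and $S=F^{-1}(K)$. Let $j_n,j\colon\Omega\to\mathbb R$ be $C^1$ functions such that, for every $x\in\Omega$, $\nabla j_n(u)\to\nabla j(x)$ in norm as $n\to\infty$ and $u\to x$.

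We compare the minimization of $j_n$ over $S_n$ with that of $j$ over $S$. A point $x\in S$ is *stationary* if $-\nabla j(x)$ belongs to the Clarke normal cone $N(S;x)$. For $u\in S_n$, the failure of stationarity is measured by
$$\chi_n(u)=d\big(-\nabla j_n(u),N(S_n;u)\big).$$

**Theorem 4.1** *Assume that near each point of $S$, and for all large $n$,*
$$d(u,S_n)\le\kappa\,d(F_n(u),K_n)^\mu,$$
*where $\kappa>0$ and $\mu\in(0,1]$ do not depend on $n$. If $\mu<1$, assume also that the $\nabla F_n$ are $\nu$-Hölder near that point, with a common constant and with $\nu\in(0,1]$ and $\mu(1+\nu)>1$. Then for $x\in S$ the following are equivalent:*

(i) *$x$ is stationary;*

(ii) *there are $x_n\in S_n$, defined for large $n$, with $x_n\to x$ and $\chi_n(x_n)\to0$;*

(iii) *such points exist along a subsequence.*

**Proof** Take for $f_n$ and $f$ the indicators of $K_n$ and $K$. For $z=(u,\alpha)$,
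$$r_n(z)=\max\{d(F_n(u),K_n),-\alpha\},\qquad d(z,\operatorname{epi}g_n)=\max\{d(u,S_n),-\alpha\}.$$
So (1.6) holds at each point of $S$ with $\varphi(s)=\max\{\kappa,1\}s^\mu$. By Remark (2), the sequence is weakly qualified there.

Theorem 2.5(ii), with $x^*=-\nabla j(x)$, shows that (i) implies (ii). Clearly (ii) implies (iii). Under (iii) there are normals to $S_{n_k}$ at $x_{n_k}$ that converge in norm to $-\nabla j(x)$, and Theorem 2.5(iii) gives (i). ∎

**Example 4.2** Let $X$ be a Hilbert space and let $Y=\mathbb R^2$ with the maximum norm. Fix $1<p<2$ and $\varepsilon_n\downarrow0$, and put
$$K_n=K=\{y:|y_1|^p\le y_2\},\qquad F_n(u)=(\|u\|^2-1,\varepsilon_n),\qquad F(u)=(\|u\|^2-1,0).$$
The set $S$ is the unit sphere. If $s=d(F_n(u),K)\le1$, then
$$\big|\|u\|^2-1\big|\le(\varepsilon_n+s)^{1/p}+s\le\varepsilon_n^{1/p}+2s^{1/p}.$$
Moving $u$ radially gives $d(u,S_n)\le2s^{1/p}$ for $u$ near $S$ and large $n$. The derivatives are Lipschitz and $1/p>1/2$, so Theorems 2.5 and 4.1 apply.

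At every $x\in S$, however,
$$\nabla F(x)^*N(K;F(x))=\{0\},\qquad N(S;x)=\mathbb Rx .$$
The chain rule thus fails at every feasible point, and no stationary point with $\nabla j(x)\ne0$ has a Lagrange multiplier. In particular the Robinson condition, which implies the chain rule, holds nowhere on $S$.
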